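# The Exact Risk of In-context Task Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context examples that only approximate a pretrained task can still be used to retrieve it. For Gaussian linear regression, earlier work bounded the retrieval risk from above by a U-shaped function of the number $k$ of examples. We determine the risk itself, as the variance $\delta$ of pretraining tasks around their clean centers tends to zero. In the same model, with noisy labels allowed, we give a formula with relative error $o(1)$ uniformly over all $k$. We prove that, after a bounded number of examples, the risk strictly decreases to its minimum and strictly increases from then on. We locate the best $k$ up to rounding. The minimum risk is an explicit constant times $\delta^2\log^2(1/\delta)$, whereas the earlier bound gives $\delta^2\log^4(1/\delta)$. The same law holds for smooth nonlinear models up to $k$ of order $1/\delta$, and for all $k$ in logistic classification with flipped labels. If another task fits the examples as well as the target, retrieval can still succeed, and we find the slower rates at which it does.

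## 1 Introduction

A language model can use demonstrations to learn a new task or to recognize one it already knows (Pan et al., 2023). Recognition tolerates wrong labels (Min et al., 2022; Lyu et al., 2023), but a model that sees many wrong labels starts to fit them. This raises the question of how many demonstrations to give.

The paper *A Theoretical Analysis of In-context Task Retrieval and Learning*, cited below as [TRL], studies this question for the Bayes-optimal predictor under a Gaussian mixture of linear tasks. Its Theorem 4 bounds the retrieval risk $R_k$ by

$$C_1e^{-ck}+C_2\delta^2k^2+C_3e^{-\sqrt k/8}\tag{1}$$

for small task variance $\delta$, on a window that ends at $k\asymp1/\delta$. The minimum of (1) has order $\delta^2\log^4(1/\delta)$ and occurs at $k\asymp\log^2(1/\delta)$. An upper bound does not determine the shape of $R_k$ or the location of its minimum. We determine both.

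Our contributions are the following.

- **The risk is U-shaped.** We find $R_k$ up to a factor $1+o(1)$, together with the sign of $R_{k+1}-R_k$ (Theorem 1). The best $k$ is about $(2/\mathcal I)\log(1/\delta)$ and the minimum risk is about $(4B/\mathcal I^2)\delta^2\log^2(1/\delta)$, for explicit $B$ and $\mathcal I$. In the model of [TRL], the result has no upper limit on $k$ (Corollary 1).
- **The law covers nonlinear tasks and noisy labels.** These are two of the limitations listed in [TRL].
- **Ties give different rates.** If a competitor matches the target to order $j$ and then falls behind, the minimum risk has order $(\delta\log(1/\delta))^{2/(2j+1)}$, with an explicit constant (Theorem 2).

## 2 Related Work

**Retrieval with biased labels.** The mixture prior, the retrieval risk, and the division of the posterior update into component re-weighting and component shifting are due to [TRL]. Lin & Lee (2024) study the same model and call the eventual rise in risk "bounded efficacy". These are the closest works. He et al. (2024) study conflicts between examples and pretraining in a Gaussian classification model. We know of no earlier matching lower bound for the retrieval risk and no proof of its unimodality.

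**Bayesian task identification.** Following Xie et al. (2022), several papers bound the speed at which the posterior finds the right task. Wakayama & Suzuki (2025) and Azizian & Hasan (2025) treat prompts drawn from that task. Zhang et al. (2023) and Tong et al. (2026) allow corrupted prompts over a finite set of tasks. These results are upper bounds on an identification error, and they do not describe the rising branch.

**Misspecified posteriors.** Posteriors concentrate on Kullback–Leibler minimizers (Berk, 1966) and behave erratically between equally wrong models (Yang & Zhu, 2018). Hart & Rinott (2022) deduce eventual monotonicity of an expected posterior probability from exact asymptotics, and we treat the falling branch in the same way. Our Lemma 1 uses the exponential tilting of Bahadur & Ranga Rao (1960). Lemma 2 is a Laplace-type expansion (Tierney & Kadane, 1986). It uses the standard fact that the sensitivity of a posterior mean is a posterior covariance (Giordano et al., 2018). The additional work is to control consecutive differences of the risk uniformly in $k$ and $\delta$, including the interaction between the two branches.

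## 3 Pretraining: Generative Model and Optimal Predictor

### 3.1 Generative model

**Assumption 1** (Pretraining data). *A task $\theta\in\mathbb R^p$ is drawn from $\sum_{\beta=1}^M\pi_\beta\mathcal N_\beta$, where $\mathcal N_\beta=\mathcal N(\theta_\beta,\delta\mathbf I)$, $M\ge2$ and $\pi_\beta>0$. Given $\theta$, samples $z=(x,y)$ are i.i.d. with positive density $P_\theta(x,y)=P_\theta(x)P_\theta(y\mid x)$.*

The centers $\theta_\beta$ are the clean tasks, and $\theta_\alpha$ is the target. At test time, $z_0,z_1,\dots$ are i.i.d. from a law $Q$, which need not belong to the model. The demonstrations are $\mathcal S_k=(z_1,\dots,z_k)$, and the query $x$ is the input of $z_0$. Everything except $k$ and $\delta$ is fixed.

### 3.2 Bayes-optimal predictor and retrieval risk

Under squared loss, the optimal prediction $\mathcal F^*(\mathcal S_k\oplus x)$ is the posterior mean of $\mathbb E_\theta[y\mid x]$ given $\mathcal S_k$ and $x$. Its retrieval risk is

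$$R_k=\mathbb E\big(\mathcal F^*(\mathcal S_k\oplus x)-\mathbb E_{\theta_\alpha}[y\mid x]\big)^2 .$$

We measure likelihoods and predictions relative to the target:

$$\ell(\theta;z)=\log\frac{P_\theta(z)}{P_{\theta_\alpha}(z)},\qquad \ell^\circ(\theta;x)=\log\frac{P_\theta(x)}{P_{\theta_\alpha}(x)},\qquad f(\theta;x)=\mathbb E_\theta[y\mid x]-\mathbb E_{\theta_\alpha}[y\mid x].$$

Let $K(\theta)=-\mathbb E\,\ell(\theta;z)$ be the excess cross-entropy under $Q$, and let

$$B=\mathbb E\langle\nabla f(\theta_\alpha;x),\nabla K(\theta_\alpha)\rangle^2 .$$

For $\beta\ne\alpha$, put

$$L_\beta=\ell(\theta_\beta;z),\qquad \Lambda_\beta(s)=\log\mathbb Ee^{sL_\beta},\qquad g_\beta=f(\theta_\beta;x),\qquad q_\beta=\frac{\pi_\beta}{\pi_\alpha}e^{\ell^\circ(\theta_\beta;x)}.$$

We say that the **margin is positive** if $K(\theta_\beta)>0$ for all $\beta\neq\alpha$. This means that the target fits the demonstrations better than any other clean task.

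### 3.3 Assumptions on the model and the demonstrations

**Assumption 2** (Smoothness). *There is a function $H(z)\ge1$ with all moments finite under $Q$ such that $\ell\le H$ and $\ell^\circ\le H$. Each $g\in\{\ell,\ell^\circ,f\}$ is $C^3$ in $\theta$, and $\|\nabla g(\theta_\alpha)\|$, $\sup_\theta\|\nabla^2g\|$ and $\sup_\theta\|\nabla^3g\|$ are at most $H$.*

**Assumption 3** (Non-degeneracy).

*(a) With positive probability, the numbers $g_\beta$, $\beta\ne\alpha$, are nonzero and share a sign.*

*(b) Each $L_\beta$ is non-lattice, the set $\{s:\Lambda_\beta(s)<\infty\}$ is open, and $\mathbb Eq_\beta^3<\infty$.*

*(c) For distinct $\beta,\gamma\ne\alpha$ and $c>0$, the variable $L_\beta-cL_\gamma$ is not almost surely constant.*

*(d) $B>0$.*

Assumption 2 does not require concavity. For example, it covers regression with Gaussian inputs and noise through any bounded link with three bounded derivatives. Assumption 3(a) keeps the errors of the competitors from cancelling, and 3(d) says that the demonstrations are biased. Sec. 5.3 verifies both assumptions in the setting of [TRL].

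## 4 Analysis of the Posterior

Throughout, $t=k\delta$ and $n=k+1/\delta$.

### 4.1 Analysis of component re-weighting

Let $r_k$ be the retrieval risk under the discrete prior, that is, at $\delta=0$. Under a positive margin, $\Lambda_\beta$ has a unique minimizer $s_\beta$ on $[0,2]$. Both $s_\beta$ and $\mathcal I_\beta=-\Lambda_\beta(s_\beta)$ are positive. Define $\kappa_\beta$ and $C_\beta$ as follows.

| Case | $\kappa_\beta$ | $C_\beta$ |
|---|---|---|
| $s_\beta<2$ | $1/2$ | $\Gamma(s_\beta)\Gamma(2-s_\beta)\,\mathbb E[g_\beta^2q_\beta^{s_\beta}]\big/\sqrt{2\pi\Lambda_\beta''(s_\beta)}$ |
| $s_\beta=2$, $\Lambda_\beta'(2)=0$ | $0$ | $\mathbb E[g_\beta^2q_\beta^2]/2$ |
| $s_\beta=2$, $\Lambda_\beta'(2)<0$ | $0$ | $\mathbb E[g_\beta^2q_\beta^2]$ |

Let $(\mathcal I,\kappa)$ be the lexicographically smallest pair $(\mathcal I_\beta,\kappa_\beta)$. Let $C_*$ be the sum of $C_\beta$ over the indices that attain it.

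**Lemma 1.** *Under Assumptions 1–3, $r_k>0$ for every $k$. If the margin is positive, then $r_k\sim C_*k^{-\kappa}e^{-\mathcal Ik}$ as $k\to\infty$.*

The proof is in Appendix B.

### 4.2 Analysis of component shifting

Component $\beta$ of the posterior follows the minimizer $\theta_{\beta,t}$ of

$$V_{\beta,t}(\theta)=tK(\theta)+\tfrac12\|\theta-\theta_\beta\|^2 .$$

This minimizer is unique for small $t$, and for all $t$ if $K$ is convex. Write $\theta_t=\theta_{\alpha,t}$, and define

$$\Phi(t)=\mathbb Ef(\theta_t;x)^2,\qquad G_\beta(t)=\min V_{\beta,t}-\min V_{\alpha,t}.$$

Thus $\Phi$ is the risk along the path of the target component, and $G_\beta$ is the target's lead over component $\beta$. Appendix A shows that, as $t\to0$,

$$\Phi'(t)=2Bt+O(t^2),\qquad G_\beta(t)=tK(\theta_\beta)+O(t^2).\tag{2}$$

The next assumption is needed only to go beyond small $t$.

**Assumption 4** (Long prompts).

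*(a) $\ell$ and $\ell^\circ$ are concave in $\theta$, $\nabla^2K\succ0$, and $K$ has a minimizer $\theta_\infty$.*

*(b) For $\beta\ne\alpha$, we have $G_\beta(t)>0$ for all $t>0$, and $\|\theta_\infty-\theta_\beta\|>\|\theta_\infty-\theta_\alpha\|$.*

*(c) $\Phi'(t)\ge ct/(1+t)^3$ for some $c>0$ and all $t>0$.*

Let $t_0>0$ be a sufficiently small constant, independent of $\delta$. The results below hold with **horizon** $t_*=t_0$. Under Assumption 4, they also hold with $t_*=\infty$.

Let $A_k$ be the posterior mean of $f$ within the target component. When $t_*=\infty$, we enlarge that component by exponentially small tails of the others, as specified in Appendix C.

**Lemma 2.** *Under Assumptions 1–3, uniformly for small $\delta$ and $0\le k\le t_*/\delta$,*

$$\mathbb EA_k^2=\Phi(t)+O\big((k+1)/n^2\big).$$

*If also $k\ge1$, then*

$$\mathbb EA_{k+1}^2-\mathbb EA_k^2=\delta\,\Phi'(t)\big(1+O(1/k+\sqrt\delta)\big).$$

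The proof is in Appendix C. The first estimate is too coarse to give the second by subtraction, so we analyze the effect of one extra demonstration directly.

### 4.3 The interaction of the two effects

**Lemma 3.** *Under Assumptions 1–3 and a positive margin, as $\delta\to0$ and uniformly for $0\le k\le t_*/\delta$,*

$$R_k=r_k+\mathbb EA_k^2+o(r_k+n^{-2}).$$

The proof is in Appendix D. The cross term is negligible because the mean weight of the competitors decays at a strictly faster exponential rate than $\sqrt{r_k}$.

## 5 The Risk of Task Retrieval

### 5.1 The U-shaped law

Let $\hat k$ be the unique positive real solution of

$$(1-e^{-\mathcal I})\,C_*\,\hat k^{-\kappa}e^{-\mathcal I\hat k}=2B\delta^2\hat k.\tag{3}$$

The left side is the gain from one more demonstration through re-weighting. The right side is the loss through shifting.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and the margin is positive. As $\delta\to0$, the following hold.*

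*(a) **Value.** Uniformly for $0\le k\le t_*/\delta$,*

$$R_k=(1+o(1))\big(r_k+\Phi(k\delta)\big).$$

*(b) **Shape.** There is a constant $k_0$ such that, for every $\eta>0$ and all sufficiently small $\delta$,*

$$R_{k+1}<R_k\quad\text{if }k_0\le k\le\hat k-\eta,\qquad\quad R_{k+1}>R_k\quad\text{if }\hat k+\eta\le k\le t_*/\delta-1 .$$

*(c) **Optimum.** Every minimizer $k^*$ of $R_k$ over $0\le k\le t_*/\delta$ satisfies $\hat k-o(1)<k^*<\hat k+1+o(1)$. Moreover,*

$$k^*=\frac{2\log(1/\delta)-(1+\kappa)\log\log(1/\delta)}{\mathcal I}+O(1),\qquad R_{k^*}\sim\frac{4B}{\mathcal I^2}\,\delta^2\log^2(1/\delta).$$

The proof is in Appendix E. For $\eta<1/2$, part (b) leaves at most one increment undetermined, so the risk is unimodal from $k_0$ onward. Part (c) gives $k^*=\lceil\hat k\rceil$ unless $\hat k$ is within $o(1)$ of an integer.

### 5.2 Retrieval without a positive margin

If $K(\theta_\beta)=0$, the discrete prior cannot separate $\beta$ from the target. For $\delta>0$, shifting can break the tie, because one component may adapt to the demonstrations faster than the other.

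**Theorem 2.** *Under Assumptions 1–3, let $R_{\min}=\min_{0\le k\le t_0/\delta}R_k$.*

*(a) If $G_\beta\le0$ on a right neighborhood of $0$ for some $\beta\ne\alpha$, then $\liminf_{\delta\to0}R_{\min}>0$. This includes the case $K(\theta_\beta)<0$.*

*(b) Suppose that for each $\beta\ne\alpha$ we have $G_\beta(t)\sim b_\beta t^{j_\beta+1}$ as $t\downarrow0$, with $b_\beta>0$ and an integer $j_\beta\ge0$. Suppose that $j=\max_\beta j_\beta\ge1$. Put*

$$\bar\sigma^2=\max_{\beta:\,j_\beta=j}\frac{\operatorname{Var}L_\beta}{b_\beta^2},\qquad \hat t=\Big(\frac{4\bar\sigma^2}{2j+1}\,\delta\log\frac1\delta\Big)^{1/(2j+1)} .$$

*Then $R_{\min}\sim B\hat t^{\,2}$, and every minimizer satisfies $k^*\sim\hat t/\delta$.*

The proof is in Appendix F.

### 5.3 Gaussian/linear and logistic models

The statements of this section are proved in Appendix G.

In [TRL], a task is a pair $(\mu,w)$, with $x\sim\mathcal N(\mu,\sigma_x^2\mathbf I_d)$ and $y\mid x\sim\mathcal N(\langle w,x\rangle,\sigma_y^2)$. The centers $(\mu_\beta,w_\beta)$ are distinct pairs of unit vectors. We take the task variances to be $\sigma_w^2=\delta\sigma_y^2$ and $\sigma_\mu^2=\rho\delta\sigma_x^2$, with $\rho>0$ fixed. In the notation of [TRL], $\delta_w=\delta$ and $\delta_\mu=\rho\delta$.

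The demonstrations have $x\sim\mathcal N(\mu^*,\tau_x^2\mathbf I_d)$, with $\|\mu^*\|=1$ and $\tau_x>0$. Their labels are $\langle w^*,x\rangle$ plus independent centered Gaussian noise of any variance, possibly zero. Let $\lambda_i$ be the eigenvalues of $\Sigma=\tau_x^2\mathbf I+\mu^*\mu^{*\top}$. Let $v_i$ be the coordinates of $v=w^*-w_\alpha$ in an orthonormal eigenbasis.

**Corollary 1** (Linear regression). *Suppose that $\|w^*\|=1$ and $w^*\ne w_\alpha$. Assume the separation conditions of [TRL, Assumption 5(a)]: for all $\beta\ne\alpha$,*

$$\|\mu_\beta-\mu^*\|>\|\mu_\alpha-\mu^*\|,\qquad \tau_x^2\|w_\beta-w^*\|^2>(1+\tau_x^2)\|w_\alpha-w^*\|^2.$$

*Then Theorem 1 holds with $t_*=\infty$, and*

$$\Phi(t)=\sum_i\lambda_iv_i^2\Big(\frac{t\lambda_i}{1+t\lambda_i}\Big)^2,\qquad B=v^\top\Sigma^3v .\tag{4}$$

For very long prompts, (4) gives the plateau $v^\top\Sigma v$. The corresponding term in [TRL, Theorem 4] is $4(1+d\tau_x^2)$.

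If the separation conditions are dropped and Assumption 3 is kept, Theorems 1 and 2 cover every case of this model. The order of $R_{\min}$ is one of

$$(\delta\log\tfrac1\delta)^2,\qquad(\delta\log\tfrac1\delta)^{2/3},\qquad(\delta\log\tfrac1\delta)^{2/5},\qquad1,$$

and all four occur.

The next corollary sharpens the zero-shot bound of [TRL, Lemma 5].

**Corollary 2** (Zero-shot prompts). *Take the two centers $\pm(\mu_\alpha,w_\alpha)$, set all labels to zero, and suppose that $d_\mu^2=4\langle\mu_\alpha,\mu^*\rangle>0$. Then Theorem 1 holds with $t_*=\infty$, formula (4) holds with $v=-w_\alpha$, and*

$$(\mathcal I,\kappa)=\begin{cases}\big(d_\mu^4/(32\tau_x^2),\ 1/2\big)&\text{if }d_\mu^2\sigma_x^2<16\tau_x^2,\\[2pt] \big(d_\mu^2/\sigma_x^2-8\tau_x^2/\sigma_x^4,\ 0\big)&\text{otherwise.}\end{cases}$$

**Corollary 3** (Classification with flipped labels). *Let all inputs be $\mathcal N(0,\mathbf I_d)$. Let $y\in\{0,1\}$ and $P_\theta(y=1\mid x)=1/(1+e^{-\langle\theta,x\rangle})$, with distinct unit centers. Draw the demonstrations from the target task, and flip each label independently with a fixed probability in $(0,1/2)$. Then Theorem 1 holds with $t_*=\infty$.*

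## 6 Conclusion

With biased demonstrations and a positive margin, the Bayes retrieval risk is asymptotically the sum of an exponentially falling term and a rising term. It is U-shaped, and the best prompt length is logarithmic in $1/\delta$. Under a tie that shifting resolves in favor of the target, the best length is polynomial in $1/\delta$.

The analysis has three limitations: (i) it is asymptotic in $\delta$, with the dimension, the centers and $\rho$ fixed, and we do not make $k_0$ or the error constants explicit; (ii) without Assumption 4, it covers only $k\le t_0/\delta$; and (iii) it concerns the Bayes predictor and makes no claim about trained Transformers.

## A Notations and Proof Tools

### A.1 Notations

Translate the parameter so that $\theta_\alpha=0$. Then $\ell,\ell^\circ,f$ and $K$ vanish at $0$. We suppress the query $x$ and write $\ell_i=\ell(\cdot;z_i)$. For $s\in[0,1]$, put

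$$\psi_s=\ell^\circ+\sum_{i=1}^k\ell_i+s\ell_{k+1},\qquad U_{\beta,s}(\theta)=\frac{\|\theta-\theta_\beta\|^2}{2\delta}-\psi_s(\theta),\qquad T=\sum_{i=0}^{k+1}H(z_i).$$

Let $Z_\beta=\pi_\beta\int e^{\psi_0}d\mathcal N_\beta$ and $\tilde\pi_\beta=Z_\beta/\sum_\gamma Z_\gamma$. Let $m_\beta$ be the mean of $f$ under the density proportional to $e^{-U_{\beta,0}}$. Then

$$R_k=\mathbb EF^2,\qquad F=\sum_\beta\tilde\pi_\beta m_\beta .$$

For $\beta\ne\alpha$, the corresponding quantities under the discrete prior are

$$S_\beta=\sum_{i=1}^k\ell_i(\theta_\beta),\qquad Z^0_\beta=q_\beta e^{S_\beta},\qquad \pi^0_\beta=\frac{Z_\beta^0}{1+\sum_{\gamma\ne\alpha}Z^0_\gamma}.$$

Thus $r_k=\mathbb E(F^0)^2$, where $F^0=\sum_{\beta\ne\alpha}\pi^0_\beta g_\beta$.

Constants $c,C>0$ may change from line to line. They do not depend on $k$, $s$ or small $\delta$. We write $X=O_*(a)$ if $\mathbb E\|X\|^m\le C_ma^m$ for every $m$. If $X$ depends on $\theta$, the expectation also averages over the posterior under discussion. These bounds multiply by Hölder's inequality and survive conditional expectation by Jensen's inequality. By the Marcinkiewicz–Zygmund inequality, a sum of $k$ centered i.i.d. $O_*(a)$ terms is $O_*(a\sqrt k)$.

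An event holds **w.h.p.** if it fails with probability $O(n^{-N})$ for every $N$. If $X=O_*(a)$ and $\varepsilon>0$, then $\|X\|\le an^\varepsilon$ w.h.p.

**Failure events are negligible.** We have $\psi_s\le T$ and $\int\psi_s\,d\mathcal N_\beta\ge-CT$. Jensen's inequality gives $|\log Z_\beta|\le CT$. It also shows that the probability measure proportional to $e^{-U_{\beta,s}}$ has density at most $e^{CT}$ with respect to $\mathcal N_\beta$. Under that measure, the mean of $\exp(\|\theta-\theta_\beta\|^2/4\delta)$ is therefore at most $e^{CT}$. Hence $\theta=O_*(\sqrt n)$ and $f=O_*(n)$. By Cauchy–Schwarz, such polynomially bounded quantities contribute $O_*(n^{-N})$ on the failure event of a w.h.p. statement. We discard these contributions below.

### A.2 Two limit theorems

Let $X_i$ be i.i.d. and centered, with variance $\sigma^2\in(0,\infty)$. Let $W_k=\sum_{i\le k}X_i$.

**Local limit theorem** (Stone, 1965). If $X_1$ is non-lattice, then for each $h>0$,

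$$\sup_a\big|\sigma\sqrt{2\pi k}\,\Pr(a<W_k\le a+h)-he^{-a^2/(2k\sigma^2)}\big|\to0 .$$

Summing over intervals gives $\sigma\sqrt{2\pi k}\,\mathbb E\varphi(W_k)\to\int\varphi$ for every continuous $\varphi$ with exponentially decaying tails.

**Cramér's theorem** (Petrov, 1975, Ch. VIII). If $\mathbb Ee^{sX_1}<\infty$ near $s=0$, then $\Pr(W_k\ge a\sigma\sqrt k)\sim\Pr(\mathcal N(0,1)\ge a)$ uniformly for $0\le a=o(k^{1/6})$.

### A.3 The deterministic paths

Take $t_0\mathbb EH\le1/4$. For $t\le t_0$ we then have $\nabla^2V_{\beta,t}\succeq\frac34\mathbf I$ and $n\asymp1/\delta$. Also $\delta T\le1/2$ w.h.p.

Strong convexity gives $\theta_{\beta,t}=\theta_\beta+O(t)$ and $\min V_{\beta,t}=tK(\theta_\beta)+O(t^2)$. The first-order condition and its derivative are

$$\theta_{\beta,t}-\theta_\beta=-t\nabla K(\theta_{\beta,t}),\qquad \theta_t'=-(\mathbf I+t\nabla^2K(\theta_t))^{-1}\nabla K(\theta_t).\tag{5}$$

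Since $\Phi'(t)=2\mathbb E[f(\theta_t)\langle\nabla f(\theta_t),\theta_t'\rangle]$, we obtain (2).

Under Assumption 4, the inequality $V_{\alpha,t}(\theta_t)\le V_{\alpha,t}(\theta_\infty)$ gives $\|\theta_t\|\le\|\theta_\infty\|$. Hence $\nabla^2K(\theta_t)\succeq c\mathbf I$ for all $t$.

Put $\mathbf C=(\mathbf I/\delta+k\nabla^2K(\theta_t))^{-1}$. For either horizon and all $t\le t_*$, the preceding facts give

$$\|\theta_t\|\le\frac{Ck}n,\qquad\|\nabla K(\theta_t)\|\le\frac C{1+t},\qquad\|\mathbf C\|\le\frac Cn.\tag{6}$$

By (2), the inequality in Assumption 4(c) holds automatically on $[0,t_0]$ when $t_0$ is small. Rewriting and integrating it, we get for $t\le t_*$

$$\delta\Phi'(t)\ge\frac{ck}{n^2(1+t)},\qquad\Phi(t)\ge\frac{ck^2}{n^2}.\tag{7}$$

### A.4 Concentration within a component

**Lemma 4.** *Suppose that $t\le t_0$, or that $\beta=\alpha$ and Assumption 4 holds. Under the density proportional to $e^{-U_{\beta,s}}$, we have $\theta-\theta_{\beta,t}=O_*(n^{-1/2})$.*

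*Proof.* Write $U=U_{\beta,s}$ and $u=\theta-\theta_{\beta,t}$. By (5),

$$\nabla U(\theta_{\beta,t})=-\sum_{i=1}^k(\nabla\ell_i+\nabla K)(\theta_{\beta,t})+O_*(1)=O_*(\sqrt n).\tag{8}$$

Thus $\Delta=1+\|\nabla U(\theta_{\beta,t})\|/\sqrt n$ is $O_*(1)$.

W.h.p., $U$ is convex and $\nabla^2U\succeq cn\mathbf I$ on a ball $\|u\|\le c'$. For $t\le t_0$, this follows from $\delta T\le1/2$. Under Assumption 4, $U$ is always convex and $\nabla^2U(\theta_t)=\mathbf C^{-1}+O_*(\sqrt n)$. The claim then follows because $\nabla^2U$ is $T$-Lipschitz and $T\le Cn$ w.h.p.

Also $\Delta\le cc'\sqrt n$ w.h.p. On these events, put $\varrho=\sqrt n\|u\|$. Integrating the Hessian along a ray gives

$$\langle u,\nabla U\rangle\ge\varrho\big(c\min(\varrho,c'\sqrt n)-\Delta+1\big)\ge\varrho-\Delta^2/c .$$

The last step follows by treating $\varrho\ge\Delta/c$ and $\varrho<\Delta/c$ separately.

Let $\mathbb E_U$ denote the mean over $\theta$. Integration by parts gives $\mathbb E_U[\varrho^m\langle u,\nabla U\rangle]=(p+m)\mathbb E_U\varrho^m$. Hence

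$$\mathbb E_U\varrho^{m+1}\le(p+m+\Delta^2/c)\,\mathbb E_U\varrho^m .$$

By induction, $\mathbb E_U\varrho^m\le C_m\Delta^{2m}$. $\square$

### A.5 Component weights

**Lemma 5.** *Let $t\le t_0$. For every $\beta$,*

$$m_\beta=f(\theta_{\beta,t})+O_*(\sqrt\delta).\tag{9}$$

*For $\beta\ne\alpha$, with $\bar S_\beta=S_\beta-\mathbb ES_\beta$,*

$$\log(Z_\beta/Z_\alpha)=\log Z_\beta^0+O_*\big(\delta(k+1)^2\big),\tag{10}$$

$$\log(Z_\beta/Z_\alpha)=\bar S_\beta-G_\beta(t)/\delta+O_*(1+t\sqrt k).\tag{11}$$

*Proof.* Lemma 4 gives (9). When $\delta T\le1/2$, the eigenvalues of $\nabla^2U_{\beta,0}$ lie between $(1-\delta T)/\delta$ and $(1+\delta T)/\delta$. Expand $U_{\beta,0}$ around any point $\theta$ and compare with the two resulting Gaussian integrals. This gives

$$\log(Z_\beta/\pi_\beta)=-U_{\beta,0}(\theta)+O\big(\delta T+\delta\|\nabla U_{\beta,0}(\theta)\|^2\big).$$

At $\theta=\theta_\beta$, the error is $O(\delta T^2)$, which gives (10).

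At $\theta=\theta_{\beta,t}$, the error is $O_*(1)$ by (8), and

$$-U_{\beta,0}(\theta_{\beta,t})=-\frac{\min V_{\beta,t}}\delta+\sum_{i=1}^k(\ell_i+K)(\theta_{\beta,t})+O_*(1).$$

Replacing $\theta_{\beta,t}$ by $\theta_\beta$ in the centered sum costs $O_*(t\sqrt k)$. Subtracting the same expression for $\alpha$ gives (11). $\square$

## B Proof of Lemma 1

All weights $\pi_\beta^0$ are positive, so Assumption 3(a) gives $r_k>0$. Now assume a positive margin, and put $\bar\pi_\beta=Z_\beta^0/(1+Z_\beta^0)$.

**One competitor.** Write $s=s_\beta$. Let $\widetilde{\mathbb E}$ denote expectation when the demonstrations have the tilted law $e^{sL_\beta+\mathcal I_\beta}dQ$. Then

$$\mathbb E[g_\beta^2\bar\pi_\beta^2]=e^{-\mathcal I_\beta k}\,\widetilde{\mathbb E}\varphi(S_\beta),\qquad\varphi(a)=e^{-sa}\,\mathbb E\Big[g_\beta^2\Big(\frac{q_\beta e^a}{1+q_\beta e^a}\Big)^2\Big].$$

The tilted increments are non-lattice, with mean $\Lambda_\beta'(s)$ and variance $\Lambda_\beta''(s)$.

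If $s<2$, the mean is zero. The function $\varphi$ is continuous and satisfies $\varphi(a)\le C\min(e^{-sa},e^{(2-s)a})$. The local limit theorem therefore applies, with

$$\int\varphi=\mathbb E[g_\beta^2q_\beta^s]\int_0^\infty\frac{w^{1-s}}{(1+w)^2}\,dw=\Gamma(s)\Gamma(2-s)\,\mathbb E[g_\beta^2q_\beta^s].$$

If $s=2$, then $\varphi$ is bounded. It tends to $\mathbb E[g_\beta^2q_\beta^2]$ at $-\infty$ and to $0$ at $+\infty$. We use the law of large numbers when $\Lambda'_\beta(2)<0$ and the central limit theorem when $\Lambda_\beta'(2)=0$.

In all three cases,

$$\mathbb E[g_\beta^2\bar\pi_\beta^2]\sim C_\beta k^{-\kappa_\beta}e^{-\mathcal I_\beta k}.\tag{12}$$

**Several competitors.** In the rest of this appendix, all indices differ from $\alpha$. We have $0\le\bar\pi_\beta-\pi_\beta^0\le\bar\pi_\beta\sum_{\gamma\ne\beta}\bar\pi_\gamma$ and $|g_\beta|\le CH(z_0)$. Therefore

$$\Big|(F^0)^2-\sum_\beta g_\beta^2\bar\pi_\beta^2\Big|\le CH(z_0)^2\sum_{\beta\ne\gamma}\bar\pi_\beta\bar\pi_\gamma .$$

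Since $s_\beta\le2$, we have $\bar\pi_\beta\le(Z_\beta^0)^{s_\beta/2}$. Each term on the right thus has expectation at most $C\big(\mathbb Ee^{(s_\beta L_\beta+s_\gamma L_\gamma)/2}\big)^k$. Here the factor coming from the query is finite by Hölder's inequality and $\mathbb Eq_\beta^3<\infty$.

By Assumption 3(c), the Cauchy–Schwarz inequality is strict:

$$\mathbb Ee^{(s_\beta L_\beta+s_\gamma L_\gamma)/2}<e^{-(\mathcal I_\beta+\mathcal I_\gamma)/2}\le e^{-\mathcal I}.$$

The cross terms are therefore negligible, and summing (12) proves the lemma. $\square$

We record a consequence for Appendix D. Let $\bar F=H(z_0)\sum_\beta\bar\pi_\beta$. Strict convexity gives $\Lambda_\beta(s_\beta/2)<-\mathcal I_\beta/2$. Using $\bar\pi_\beta\le(Z^0_\beta)^{s_\beta/2}$ again, we find $\varepsilon\in(0,1/16]$ such that

$$\mathbb E\bar F^2\le Ce^{-\mathcal Ik},\qquad\mathbb E\bar F\le Ce^{-(1/2+2\varepsilon)\mathcal Ik}.\tag{13}$$

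## C Proof of Lemma 2

**Definition of $A_k$.** If $t_*=t_0$, put $\omega=1$.

If $t_*=\infty$, put $a_\beta(\theta)=(\|\theta-\theta_\beta\|^2-\|\theta\|^2)/2$. By Assumption 4(b), there is $c_0>0$ with $a_\beta(\theta_\infty)>2c_0$ for all $\beta\ne\alpha$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,c_0]$ and $1$ on $[2c_0,\infty)$. The prior equals

$$\pi_\alpha\,\omega\,\mathcal N_\alpha+\sum_{\beta\ne\alpha}\pi_\beta\big(1-\chi(a_\beta)\big)\mathcal N_\beta,\qquad\omega=1+\sum_{\beta\ne\alpha}\frac{\pi_\beta}{\pi_\alpha}\chi(a_\beta)e^{-a_\beta/\delta}.\tag{14}$$

Uniformly in $\theta$, we have $\omega-1=O(e^{-c_0/\delta})$. For small $\delta$, we have $1\le\omega\le2$ and $\|\nabla\log\omega\|\le1$.

In both cases, let $U=U_{\alpha,s}-\log\omega$. Let $\mathbb E_s$ and $\operatorname{Cov}_s$ refer to the density proportional to $e^{-U}$, and define $A_k=\mathbb E_0f$. Since $\omega$ does not depend on $k$, we have $A_{k+1}=\mathbb E_1f$.

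**Step 1: means and covariances.** Put

$$u=\theta-\theta_t,\qquad f'=\nabla f(\theta_t),\qquad \xi=\sum_{i=1}^k(\nabla\ell_i+\nabla K)(\theta_t).$$

The vector $\xi$ is centered, independent of the query, and $O_*(\sqrt k)$. Lemma 4 and $1\le\omega\le2$ give $u=O_*(n^{-1/2})$. Taylor's formula and (5) give

$$\nabla U=\mathbf C^{-1}u-\xi+O_*(1).$$

Indeed, the error has three parts, each of which is $O_*(1)$:

- the Taylor remainder, which is at most $T\|u\|^2$;
- a centered sum of $k$ Hessians applied to $u$;
- the gradients of $\ell^\circ$, $s\ell_{k+1}$ and $\log\omega$.

Solving for $u$ and expanding $f$, we get

$$u=\mathbf C\xi+\mathbf C\nabla U+O_*(1/n),\qquad f=f(\theta_t)+\langle f',\mathbf C\xi+\mathbf C\nabla U\rangle+O_*(1/n).$$

Integration by parts gives $\mathbb E_s\nabla U=0$ and $\operatorname{Cov}_s(g,\nabla U)=\mathbb E_s\nabla g$. This is valid whenever $g$ and $\nabla g$ grow polynomially, because $e^{-U}$ has Gaussian tails. Consequently,

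$$A_k=f(\theta_t)+\langle f',\mathbf C\xi\rangle+O_*(1/n),\tag{15}$$

$$\operatorname{Cov}_s(f,g)=\langle f',\mathbf C\,\mathbb E_s\nabla g\rangle+O_*(a/n)\qquad\text{if }g=O_*(a),\tag{16}$$

$$\mathbb E_0\nabla K=\nabla K(\theta_t)+\nabla^2K(\theta_t)\mathbf C\xi+O_*(1/n).\tag{17}$$

Call the three terms in (15) $Y_1,Y_2,Y_3$. By (6), $Y_1=O_*(k/n)$ and $Y_2=O_*(\sqrt k/n)$. Also $\mathbb E[Y_1Y_2]=0$. This proves the first claim of the lemma and shows that

$$A_k=O_*\big((k+1)/n\big).\tag{18}$$

**Step 2: one more demonstration.** Put $h=\ell_{k+1}-\mathbb E_s\ell_{k+1}$, which is $O_*(n^{-1/2})$. Then

$$\frac d{ds}\mathbb E_sf=\operatorname{Cov}_s(f,h)=O_*(1/n),\qquad\frac{d^2}{ds^2}\mathbb E_sf=\operatorname{Cov}_s(f,h^2).$$

We have $h^2=O_*(1/n)$ and $\mathbb E_s\nabla(h^2)=2\operatorname{Cov}_s(h,\nabla\ell_{k+1})=O_*(1/n)$. By (16), the second derivative is $O_*(n^{-2})$. Hence

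$$A_{k+1}-A_k=\operatorname{Cov}_0(f,\ell_{k+1})+O_*(n^{-2}).$$

The measure at $s=0$ does not depend on $z_{k+1}$. Averaging over $z_{k+1}$ gives

$$\mathbb EA_{k+1}^2-\mathbb EA_k^2=-2\,\mathbb E[A_k\operatorname{Cov}_0(f,K)]+O(n^{-2}).\tag{19}$$

**Step 3: the drift.** By (6), $K-K(\theta_t)=O_*\big((1+t)^{-1}n^{-1/2}+n^{-1}\big)$. Equations (16) and (17) then give $\operatorname{Cov}_0(f,K)=X_1+X_2+X_3$, where

$$\begin{aligned}X_1&=\langle f',\mathbf C\nabla K(\theta_t)\rangle=O_*(1/n),\\ X_2&=\langle f',\mathbf C\nabla^2K(\theta_t)\mathbf C\xi\rangle=O_*(\sqrt k/n^2),\\ X_3&=O_*\big((1+t)^{-1}n^{-3/2}+n^{-2}\big).\end{aligned}$$

By (5), $-2\mathbb E[X_1Y_1]=\delta\Phi'(t)$. The products $X_1Y_2$ and $X_2Y_1$ have mean zero, since $\xi$ is centered and independent of the query. The products $X_1Y_3$ and $X_2(Y_2+Y_3)$ are $O_*(n^{-2})$. Finally, (18) bounds $X_3A_k$. For $k\ge1$, equation (19) becomes

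$$\mathbb EA_{k+1}^2-\mathbb EA_k^2=\delta\Phi'(t)+O\Big(\frac1{n^2}+\frac{k}{(1+t)n^{5/2}}\Big).$$

By (7), the relative error is $O\big((1+t)/k+n^{-1/2}\big)=O(1/k+\sqrt\delta)$. $\square$

## D Proof of Lemma 3

Take $\varepsilon$ from (13). For $t\le t_0$, the bound on $\omega-1$ gives $A_k=m_\alpha+O_*(n^{-N})$ for every $N$. We may therefore replace $A_k$ by $m_\alpha$ in the first two ranges.

**Range 1: $k\le\delta^{-\varepsilon}$.** By (9), (10) and (18), w.h.p. and for all $\beta\ne\alpha$,

$$\tilde\pi_\beta=\pi_\beta^0\big(1+O(\delta^{1/4})\big),\qquad m_\beta=g_\beta+O(\delta^{1/4}),\qquad|m_\alpha|\le\delta^{1-2\varepsilon}.$$

Hence

$$F-m_\alpha=\sum_{\beta\ne\alpha}\tilde\pi_\beta(m_\beta-m_\alpha)=F^0+O(\delta^{1/4}\bar F).$$

Since $|F^0|\le C\bar F$, it follows that

$$|F^2-m_\alpha^2-(F^0)^2|\le C\big(\delta^{1/4}\bar F^2+\delta^{1-2\varepsilon}\bar F\big).$$

We take expectations using (13), and note that

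$$\delta^{1-2\varepsilon}e^{-(1/2+2\varepsilon)\mathcal Ik}=\delta^{2\varepsilon}(\delta^2)^{1/2-2\varepsilon}(e^{-\mathcal Ik})^{1/2+2\varepsilon}\le\delta^{2\varepsilon}(\delta^2+e^{-\mathcal Ik}).$$

Thus $|R_k-r_k-\mathbb EA_k^2|\le C\delta^{2\varepsilon}(\delta^2+e^{-\mathcal Ik})$. For $k\le\log^2(1/\delta)$, Lemma 1 gives $\delta^{2\varepsilon}e^{-\mathcal Ik}=o(r_k)$. For larger $k$, we have $e^{-\mathcal Ik}=o(n^{-2})$. This proves the claim in Range 1.

In the remaining ranges, $r_k=o(n^{-2})$. It therefore suffices to show that $F-A_k=O_*(n^{-N})$ for every $N$.

**Range 2: $\delta^{-\varepsilon}<k\le t_0/\delta$.** By (2) and the positive margin, $G_\beta(t)/\delta\ge ck$. The other terms in (11) are $O_*(\sqrt k)$, and $k$ exceeds a fixed positive power of $n$. Hence $Z_\beta/Z_\alpha\le e^{-ck/2}$ w.h.p., which gives the claim.

**Range 3: $t>t_0$, under Assumption 4.** Here $k\asymp n$. The function $K$ is convex with a unique minimizer, so it is coercive. We first show that for some $c_1\in(0,1]$ and all $\beta\neq\alpha$,

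$$V_{\beta,t}(\theta)\ge\min V_{\alpha,t}+c_1t\qquad\text{whenever }a_\beta(\theta)\le2c_0\text{ and }t\ge t_0.\tag{20}$$

The closed set $\{a_\beta\le2c_0\}$ excludes $\theta_\infty$, so $K\ge K(\theta_\infty)+c$ on it. Also $\min V_{\alpha,t}\le tK(\theta_\infty)+\|\theta_\infty\|^2/2$. This proves (20) for large $t$. On the remaining compact interval of $t$, it follows from the continuity and positivity of $G_\beta$.

Take a ball $\mathcal B$ centered at $0$, of radius at least $\|\theta_\infty\|+1$, with $K\ge2$ on its boundary. Put $\eta=c_1/4$. W.h.p.,

$$\sup_{\mathcal B}|\psi_0/k+K|\le\eta .$$

To see this, note that $\psi_0/k+K$ is $O_*(k^{-1/2})$ at each point of a fixed finite net, and its Lipschitz constant on $\mathcal B$ is bounded w.h.p. On this event, concavity and $\psi_0(0)=0$ give $\psi_0\le-k$ outside $\mathcal B$.

Let $V^*=\min V_{\alpha,t}/\delta$, which is at most $0$. By (20), the integral of $e^{\psi_0}$ against the second part of (14) is at most

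$$C\delta^{-p/2}e^{(\eta-c_1)k-V^*}+e^{-k}.$$

The functions $V_{\alpha,t}/t$, $t\ge t_0$, are uniformly Lipschitz on $\mathcal B$. Integrating over a small ball of fixed radius around $\theta_t$ shows that the integral against the first part of (14) is at least $ce^{-2\eta k-V^*}$.

The second part therefore has posterior mass at most $Ck^{p/2}e^{-c_1k/4}$. The difference $F-A_k$ is the posterior integral of $f-A_k$ over that part. Cauchy–Schwarz and $f=O_*(n)$ finish the proof. $\square$

## E Proof of Theorem 1

**(a)** Lemmas 2 and 3 give

$$R_k=(1+o(1))r_k+\Phi(t)+O\big((k+1)/n^2\big).$$

If $k\le\sqrt{\log(1/\delta)}$, then $r_k\ge\delta^{o(1)}$ by Lemma 1, so the last term is $o(r_k)$. Otherwise it is $o(\Phi(t))$ by (7).

**(b)** Put $D(k)=(1-e^{-\mathcal I})C_*k^{-\kappa}e^{-\mathcal Ik}$. Lemma 1 gives $r_k-r_{k+1}\sim D(k)$ and $r_k\asymp D(k)$. By (7), $n^{-2}\le C\delta\Phi'(t)$ for $k\ge1$. Apply Lemma 3 at $k$ and $k+1$, and then apply Lemma 2. This gives

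$$R_{k+1}-R_k=(1+e_1)\,\delta\Phi'(k\delta)-(1+e_2)\,D(k),$$

where $e_1,e_2\to0$ uniformly as $\min(k,1/\delta)\to\infty$.

For $k\ge\log^2(1/\delta)$, we have $D(k)=o(n^{-2})$, so the increment is positive.

For smaller $k$, (2) gives $\delta\Phi'(k\delta)=(1+o(1))2B\delta^2k$. Take $k_0$ large and $\delta$ small. For $k\ge k_0$, the increment then has the sign of

$$\log\frac{2B\delta^2k}{D(k)}+e_3,$$

where $|e_3|\le1$ and $e_3\to0$ as $\min(k,1/\delta)\to\infty$. The logarithm vanishes at $\hat k$ and has derivative at least $\mathcal I$ in $k$. So the increment has the sign of $k-\hat k$ whenever $|k-\hat k|>1/\mathcal I$.

For $|k-\hat k|\le1/\mathcal I$, we have $e_3=o(1)$, because $\hat k\to\infty$. The same conclusion then holds as soon as $|k-\hat k|\ge\eta$.

**(c)** Taking logarithms in (3) gives

$$\mathcal I\hat k+(1+\kappa)\log\hat k=2\log(1/\delta)+O(1),$$

which yields the stated expansion for $\hat k$. For $k=\hat k+O(1)$, we have $r_k=O(\delta^2\hat k)$ by (3) and $\Phi(k\delta)\sim B\delta^2\hat k^2$ by (2). Part (a) then gives $R_k\sim B\delta^2\hat k^2$, which tends to $0$.

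For $k<k_0$, we have $R_k\to r_k>0$, so these indices are not minimizers. Part (b) now locates every minimizer. $\square$

## F Proof of Theorem 2

We use the horizon $t_0$, so $A_k=m_\alpha$. Lemmas 2, 4 and 5 do not require a positive margin.

For $k\ge1$, put $\sigma_\beta^2=\operatorname{Var}L_\beta$, $\zeta_\beta=G_\beta(t)/(\delta\sigma_\beta\sqrt k)$ and $\zeta=\min_{\beta\ne\alpha}\zeta_\beta$. Equation (11) reads

$$\frac{\log(Z_\beta/Z_\alpha)}{\sigma_\beta\sqrt k}=\frac{\bar S_\beta}{\sigma_\beta\sqrt k}-\zeta_\beta+O_*(k^{-1/2}+t).\tag{21}$$

**Step 1: a lower bound.** By Assumption 3(a), there is an event $\Omega$ of positive probability, determined by $z_0$, on which $H(z_0)\le C$ and all $g_\beta\ge4c$. Here we change the sign of $f$ if necessary.

For small $t_0$, (9) shows that w.h.p. on $\Omega$ we have $m_\alpha\ge-c$ and $m_\beta\ge3c$ for all $\beta\ne\alpha$. If also $Z_\beta\ge Z_\alpha$ for some $\beta\ne\alpha$, then $\tilde\pi_\alpha\le1/2$ and $F\ge c$. Thus, for each $\beta\ne\alpha$,

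$$R_k\ge c^2\Pr(\Omega,\ Z_\beta\ge Z_\alpha)-O(\delta^N).\tag{22}$$

Suppose that $\zeta_\beta\le1$ and $k\ge k_1$, where $k_1$ is a large constant. The event $\{\bar S_\beta\ge2\sigma_\beta\sqrt k\}$ is independent of $\Omega$. Its probability is bounded below by the central limit theorem. The remainder in (21) exceeds $1$ in absolute value with probability $O(k_1^{-1/2}+t_0)$. For large $k_1$ and small $t_0$, (22) therefore bounds $R_k$ below by a positive constant.

For $k<k_1$, (9) and (10) give $R_k\to r_k>0$. This proves (a).

In case (b), the same argument bounds $R_k$ below by a positive constant for all $k\le\delta^{-1/2}$. Indeed, in that range $\zeta=O(t^{j+1/2}\delta^{-1/2})=O(\delta^{1/4})$.

**Step 2: the critical scale in (b).** For $\delta^{-1/2}\le k\le2\hat t/\delta$, the remainder in (21) is at most $1$ in absolute value w.h.p. In this range,

$$\frac{\zeta^2}2=(1+o(1))\frac{t^{2j+1}}{2\bar\sigma^2\delta}=(1+o(1))\Big(\frac t{\hat t}\Big)^{2j+1}\log\frac1{\hat t^{\,2}} .$$

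Cramér's theorem gives $\Pr(\bar S_\beta\ge a\sigma_\beta\sqrt k)=e^{-a^2/2}\delta^{o(1)}$, uniformly for $0\le a\le C\sqrt{\log(1/\delta)}$. Fix $\eta\in(0,1/2)$ and consider three cases.

*Case $t\le(1-\eta)\hat t$.* Take $a=\zeta+1$ and an index $\beta$ that attains $\zeta$. Then (22) gives $R_k\ge\hat t^{\,2(1-\eta)}$ for small $\delta$. This is much larger than $\hat t^{\,2}$.

*Case $k=\lceil(1+\eta)\hat t/\delta\rceil$.* W.h.p., the inequality $Z_\beta/Z_\alpha>\delta$ forces $\bar S_\beta\ge(\zeta-2)\sigma_\beta\sqrt k$. This has probability at most $\hat t^{\,2(1+\eta)}$ for small $\delta$. Since every $m_\beta$ is $O_*(1)$, Hölder's inequality gives $\mathbb E(F-m_\alpha)^2=o(\hat t^{\,2})$. By Lemma 2 and (2), $R_k\sim B(1+\eta)^2\hat t^{\,2}$.

*Case $(1-\eta)\hat t\le t\le t_0$.* For small $t_0$, we have $G_\beta(t)\ge ct^{j+1}$, so $\zeta\ge c\sqrt{\log(1/\delta)}$. The other terms on the right of (21) are $O_*(1)$. Hence $|F-m_\alpha|\le\sqrt\delta=o(t)$ with probability $1-o(1)$, uniformly in $k$. By (18), $m_\alpha=O_*(t)$. Therefore

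$$R_k\ge\mathbb Em_\alpha^2-o(t^2)=(1-o(1))\Phi(t).$$

The function $\Phi$ is increasing on $[0,t_0]$, and $\Phi(t)\sim Bt^2$ as $t\to0$. The three cases thus place every minimizer in $(1-\eta)\hat t\le t\le(1+2\eta)\hat t$. They also place $R_{\min}/(B\hat t^{\,2})$ between $(1-\eta)^2-o(1)$ and $(1+\eta)^2+o(1)$. Letting $\eta\to0$ proves (b). $\square$

## G Proofs for Section 5.3

### G.1 Linear regression

Use the coordinates $\theta=\big(\mu/(\sigma_x\sqrt\rho),\,w/\sigma_y\big)$. Assumptions 1, 2 and 4(a) then hold, with $H=C(1+\|x\|^2+y^2)$. The point $\theta_\infty$ corresponds to $(\mu^*,w^*)$.

Put $e_\beta=w_\beta-w^*$. Minimizing the quadratic $V_{\beta,t}$ gives $G_\beta(t)=t\,(J_\beta(t)-J_\alpha(t))$, where

$$J_\beta(t)=\frac{\|\mu_\beta-\mu^*\|^2}{2\sigma_x^2(1+\rho t)}+\frac{e_\beta^\top\Sigma(\mathbf I+t\Sigma)^{-1}e_\beta}{2\sigma_y^2}.\tag{23}$$

The eigenvalues of $\Sigma(\mathbf I+t\Sigma)^{-1}$ lie between $\tau_x^2/(1+t\tau_x^2)$ and $(1+\tau_x^2)/(1+t\tau_x^2)$. The separation conditions therefore give $J_\beta(t)-J_\alpha(t)\ge c/(1+t)$. We also have

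$$K(\theta_\beta)=J_\beta(0)-J_\alpha(0),\qquad \lim_{t\to\infty}G_\beta(t)=\tfrac12\big(\|\theta_\infty-\theta_\beta\|^2-\|\theta_\infty-\theta_\alpha\|^2\big).$$

So the margin is positive and Assumption 4(b) holds.

The regression vector along the target path is $w_\alpha+t\Sigma(\mathbf I+t\Sigma)^{-1}v$. This gives (4) and

$$\Phi'(t)=2\sum_i\frac{\lambda_i^3v_i^2\,t}{(1+t\lambda_i)^3}.$$

Since $v\ne0$, Assumptions 3(d) and 4(c) follow.

The separation conditions imply $w_\beta\ne w_\alpha$ and $\mu_\beta\ne\mu_\alpha$. Because the centers have unit norm, $g_\beta=\langle w_\beta-w_\alpha,x\rangle<0$ near $x=w_\alpha$. This is Assumption 3(a).

Each $L_\beta$ is a polynomial of degree at most two in the Gaussian input and label noise. When the noise takes the value zero, it equals

$$\frac{\langle\mu_\beta-\mu_\alpha,x\rangle}{\sigma_x^2}+\frac{\langle e_\alpha,x\rangle^2-\langle e_\beta,x\rangle^2}{2\sigma_y^2}.\tag{24}$$

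The polynomial is nonconstant, so $L_\beta$ has no atoms and is non-lattice. Let $\mathbf H$ be its Hessian in standardized Gaussian coordinates. Then $\Lambda_\beta(s)<\infty$ exactly when $\mathbf I-s\mathbf H\succ0$, which is an open condition. Since $q_\beta$ is lognormal, Assumption 3(b) holds.

Finally, suppose that $L_\beta-cL_\gamma$ is constant. The linear terms in (24) give $\mu_\beta-\mu_\alpha=c(\mu_\gamma-\mu_\alpha)$. A line meets a sphere in at most two points, so $\mu_\beta=\mu_\gamma$ and $c=1$. The quadratic terms then give $e_\beta=\pm e_\gamma$. The minus sign makes the unit vector $w^*$ the midpoint of the unit vectors $w_\beta$ and $w_\gamma$. Either sign thus forces $w_\beta=w_\gamma$, and hence $\beta=\gamma$. This proves Assumption 3(c) and Corollary 1. $\square$

**The four rates.** By (23), $G_\beta(t)/t$ is a linear combination of $1/(1+\lambda t)$ over $\lambda\in\{\rho,\tau_x^2,1+\tau_x^2\}$. Over a common denominator, its numerator has degree at most two. So it is either identically zero or vanishes at $0$ to order $0$, $1$ or $2$. Theorems 1 and 2 cover all of these possibilities.

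To realize each rate, take $M=2$, $d\ge3$, and three distinct values of $\lambda$. The coefficients are an invertible linear function of the differences, between the two centers, of

$$\|\mu-\mu^*\|^2,\qquad\|w-w^*\|^2,\qquad\langle\mu^*,w-w^*\rangle^2 .$$

Choose $\mu_\alpha\ne\pm\mu^*$. Choose $w_\alpha,w^*,\mu^*$ linearly independent, with $\langle\mu^*,v\rangle\ne0$. These three functions then have independent differentials at $(\mu_\alpha,w_\alpha)$ on the product of spheres. Hence some competitor attains any sufficiently small triple of coefficients. Every order and sign can be obtained with three nonzero coefficients. In that case $\mu_\beta\ne\mu_\alpha$ and $w_\beta\ne w_\alpha$, so Assumption 3 holds as above.

### G.2 Zero-shot prompts

Here $w^*=0$, and (23) gives $J_\beta(t)-J_\alpha(t)=d_\mu^2/(2\sigma_x^2(1+\rho t))$. Assumption 3(c) is vacuous, and the other checks in G.1 are unchanged.

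By (24), $L_\beta=-2\langle\mu_\alpha,x\rangle/\sigma_x^2$. Therefore

$$\Lambda_\beta(s)=-\frac{d_\mu^2}{2\sigma_x^2}\,s+\frac{2\tau_x^2}{\sigma_x^4}\,s^2 .$$

Minimizing over $[0,2]$ proves Corollary 2. $\square$

### G.3 Classification with flipped labels

We use the original coordinates, in which $\|\theta_\beta\|=1$. Assumption 2 holds with $H=C(1+\|x\|)^3$. The log-likelihood is concave, and $\nabla^2K\succ0$.

Assumption 3(a) holds near $x=\theta_\alpha$. For each label, $L_\beta$ is a nonconstant analytic function of $x$ with at most linear growth. Also $q_\beta$ is constant. This gives 3(b). For 3(c), note that $L_\beta(x,1)-L_\beta(x,0)=\langle\theta_\beta-\theta_\alpha,x\rangle$, and apply the collinearity argument of G.1.

Let $\phi$ be the logistic function, $X\sim\mathcal N(0,1)$, and $h(\varrho)=\mathbb E\log(1+e^{\varrho X})$. The function $h$ is even and $h''>0$. If $\eta$ is the flip probability, then

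$$K(\theta)=h(\|\theta\|)-a\langle\theta_\alpha,\theta\rangle+\text{const},\qquad a=(1-2\eta)h'(1)\in(0,h'(1)).$$

Thus $K(\theta_\beta)=a(1-\langle\theta_\alpha,\theta_\beta\rangle)>0$ for $\beta\neq\alpha$. Moreover, $\theta_\infty=\varrho_\infty\theta_\alpha$, where $h'(\varrho_\infty)=a$ and $0<\varrho_\infty<1$. This point is strictly closest to the target center.

The value $\min V_{\beta,t}$ is a strictly decreasing function of $\|ta\theta_\alpha+\theta_\beta\|$, and this function is the same for every $\beta$. For $t>0$, that norm is largest exactly at $\beta=\alpha$. Hence Assumptions 4(a) and 4(b) hold.

The target path is $\theta_t=\varrho_t\theta_\alpha$, where $t(h'(\varrho_t)-a)=1-\varrho_t$. On $[\varrho_\infty,1]$, $h''$ is bounded above and below by positive constants. Therefore $1-\varrho_t\asymp t/(1+t)$ and $-\varrho_t'\asymp(1+t)^{-2}$. Using $(\phi(X)-\phi(\varrho_tX))X\ge(1-\varrho_t)X^2\phi'(X)$, we obtain

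$$\Phi'(t)=-2\varrho_t'\,\mathbb E\big[(\phi(X)-\phi(\varrho_tX))\,X\,\phi'(\varrho_tX)\big]\ge\frac{ct}{(1+t)^3}.$$

This is Assumption 4(c). By (2), it also gives $B>0$. Corollary 3 follows. $\square$
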